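# Number of Reference Points Needed to Remove the Deep Spurious Patterns of a Hopfield Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—**The Hopfield memory with multiple reference points is studied for $K$ independent unbiased patterns on $N$ neurons, where $K\to\infty$ and $K=o(N/\log N)$. We ask how many reference points are needed for the patterns to be the only wells with macroscopic energy barriers. The answer is a number proportional to $K$. If only $o(K)$ distinct reference points depend on the patterns, and the patterns have macroscopic barriers, then there are equally deep wells next to the opposites of almost all of them. Conversely, for any $\delta>0$, some $\delta K$ reference points, used with repetitions, keep a macroscopic barrier around every pattern and remove every other macroscopic well. Local minima of vanishing depth are not excluded. The construction makes one pattern deeper than the others, and for $K\gg\log N$ unequal depths are shown to be unavoidable.

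***Keywords*—**Associative memory, Energy barriers, Hopfield network, Reference points, Spurious patterns.

## I. Introduction

Hopfield's memory [1] stores more than it is taught. The opposite of each pattern is as stable as the pattern itself, and mixtures of patterns are stable too [2]. Newman [3] introduced energy barriers as a rigorous criterion of storage, and Gayrard [4] constructed large families of mixtures that are local minima.

The usual remedies act on the mixtures. For finitely many patterns, enough thermal noise destabilizes them [2], and unlearning [5], [6] weakens them by changing the weights. These methods keep the energy even, so the opposites survive. Higher-order energies [7] can break this symmetry, but the network is then no longer pairwise.

López-Rodríguez, Mérida-Casermeiro and Ortiz-de-Lazcano-Lobato [8] proposed two modifications that stay pairwise. They appended fixed components to the patterns to avoid spurious states, and they shifted the patterns by several reference points to increase the capacity. With augmentation, loading a pattern lowers the energy of that pattern more than that of any other state. This does not tell whether the opposite is still a well.

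In this work we ask whether the reference points can do the task intended for augmentation, and how many are needed. Augmentation cannot do it, nor can any number of reference points chosen independently of the patterns. Reference points adapted to the patterns can remove all macroscopic spurious wells, and this happens exactly when their number is at least proportional to $K$. We know of no earlier bound on the pattern-dependent information needed to remove the opposites.

The paper is organized as follows. Sec. II describes the model. Sec. III shows that few reference points fail. Sec. IV constructs the adapted reference points, and Sec. V studies the resulting landscape. Sec. VI contains the conclusions. The longer proofs are in the Appendix.

## II. The Model

### A. The Network

The patterns $X^1,\dots,X^K$ are independent and uniform on $\{-1,1\}^N$. Throughout,

$$K\to\infty,\qquad K=o(N/\log N).$$

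"With high probability" (w.h.p.) means with probability tending to 1. All $o(1)$ terms are uniform over states and patterns. We write $\langle V,V'\rangle=N^{-1}\sum_iV_iV_i'$ and $\bar V=\langle V,\mathbf 1\rangle$, and $d$ is the Hamming distance divided by $N$.

A *reference system* is a list $O^1,\dots,O^L$ in $\{-1,1\}^N$, with repetitions allowed. Let $f(x,y)$ be $1$ if $x=y$ and $-1$ otherwise. Following [8], each shifted vector $V-O^q$ is augmented by the components $-2,0,2$, and

$$F_{ij}(V)=\sum_{q=1}^Lf\big((V-O^q)_i,(V-O^q)_j\big),\quad w_{ij}=\sum_kF_{ij}(X^k),\quad E(V)=-\frac12\sum_{i,j=1}^{N+3}w_{ij}F_{ij}(V).$$

We use the normalized energy $\mathcal E=E/(LN)^2$. On this scale a classical Hopfield pattern has energy close to $-1/2$. Put

$$m_i=\frac1L\sum_qO_i^q,\quad \chi_{ij}=\frac1L\sum_qO_i^qO_j^q,\quad a_{ij}=1+3\chi_{ij},\quad H_{ij}=\sum_kX_i^kX_j^k,\quad \sigma_i=\sum_kX_i^k.$$

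**Lemma 1.** Up to an additive constant and an error $O(K/N)$,

$$\mathcal E(V)=-\frac1{32N^2}\sum_{i\ne j\le N}\hat w_{ij}\big[a_{ij}V_iV_j+(m_i-m_j)(V_i-V_j)\big],\tag{1}$$

where

$$\hat w_{ij}=a_{ij}H_{ij}+(m_i-m_j)(\sigma_i-\sigma_j)-K(1-\chi_{ij}).\tag{2}$$

The error term is the entire effect of the three appended components.

### B. Stored and Spurious Patterns

**Definitions.** Fix $0<\rho<1/8$ and $b>0$. In the spirit of [3], a pattern $X$ is *$(\rho,b)$-stored* if

$$\mathcal E(V)\ge\mathcal E(X)+b\quad\text{whenever }\rho\le d(V,X)\le2\rho.$$

A *path* is a sequence of states obtained by single flips. The *depth* of $V$ is the least $D\ge0$ such that some path from $V$ to a pattern stays at energy at most $\mathcal E(V)+D$. The *spurious depth* $\Gamma$ is the largest depth of any state.

If $\Gamma>0$, it is attained at a local minimum that is not a pattern. The condition $\Gamma=o(1)$ says that every state can reach a pattern without crossing a macroscopic barrier.

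## III. Why Few Reference Points Leave the Opposite Patterns

Let $\mathcal O_0$ be a list of any length, possibly empty, that is independent of the patterns. Call a system *$Q$-adapted* if it consists of copies of $\mathcal O_0$ and of at most $Q$ further distinct points. These points and all multiplicities may depend on the patterns.

In this section we also allow any pattern-dependent threshold term $\langle\vartheta,V\rangle$, with $|\vartheta_i|\le K^2$, to be added to $\mathcal E$. This covers augmentation by up to $N$ fixed components.

Define

$$e(Y;r,s)=\min\{\mathcal E(V):|d(V,Y)-r|\le s\}.$$

The next lemma says that the landscape looks the same from a pattern and from its opposite.

**Lemma 2.** Let $Q=o(K)$, fix $\zeta>0$, and let $r=r(N)\in[0,1]$ with $rN$ an integer. W.h.p., for every $Q$-adapted system and threshold term, all but $\zeta K$ indices $k$ satisfy

$$e(-Y;r,2\zeta)\le e(Y;r,0)+6\zeta\quad\text{for both }Y=\pm X^k.\tag{3}$$

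**Theorem 1.** Let $Q=o(K)$ and fix $\rho$, $b$ and $t>0$. W.h.p., for every $Q$-adapted system and threshold term, all but $tK$ indices $k$ have the following property. If $X^k$ is $(\rho,b)$-stored, then some state within distance $t$ of $-X^k$ has depth at least $b-t$.

*Proof.* Take $\zeta<\min(t/12,\rho/5)$, and apply Lemma 2 with $r=0$ and with $r_1=\lfloor3\rho N/2\rfloor/N$. The first application gives a state $V$ within $2\zeta$ of $-X^k$ with $\mathcal E(V)\le\mathcal E(X^k)+6\zeta$. The second gives

$$e(-X^k;r_1,0)\ge e(X^k;r_1,2\zeta)-6\zeta\ge\mathcal E(X^k)+b-6\zeta.$$

W.h.p. every pattern is at distance at least $1/2-o(1)$ from $-X^k$. So every path from $V$ to a pattern meets the sphere of radius $r_1$ around $-X^k$, and the depth of $V$ is at least $b-12\zeta$. ∎

## IV. Reference Points Adapted to the Patterns

The construction singles out $Z=X^K$ and applies a field towards it. Such fields are classical [9]. Here the field almost cancels the signal of any other pattern at the neurons where that pattern disagrees with $Z$. A skewed perturbation then makes the patterns slightly stable and their opposites slightly unstable.

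Fix an integer $n\ge1$, then a large number $M$, and then a small $\varepsilon$ with $1/\varepsilon$ an integer. Set

$$a_0=4-3\varepsilon,\quad \eta=\frac{n\varepsilon(4-6\varepsilon)}{3a_0^2},\quad \gamma=\frac1{6n},\quad \Delta=\frac{\eta\gamma}2,\quad \kappa_0=\frac\Delta M.$$

Divide the indices $1,\dots,K-1$ into blocks of size $n$. The last block is completed with independent dummy patterns, which are not loaded. Independently for each neuron $i$, put $y^k=X_i^kZ_i$ and draw the following variables, independently given the patterns.

1) For each block $B$, a triple of signs $(e^{B,1},e^{B,2},e^{B,3})$. With probability $\frac14-\frac1{8n}\sum_{k\in B}y^k$ all three are $-1$. Otherwise exactly one, chosen uniformly, is $-1$. Their sum $g^B$ is $-3$ or $1$. Also $\mathbb Ee^{B,j}=0$, and $\mathbb E[e^{B,j}y^k]=\gamma$ for $k\in B$.

2) A sign $e^0$ with mean $1/2$.

3) A number $\lambda$, uniform on $[\kappa_0,\kappa_0+\Delta]$. We put $\theta_i=1-\eta\gamma-\lambda$.

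Each sign $e$ in 1) and 2) defines a point $o$ by $o_i=Z_ie_i$. There are $R=3\lceil(K-1)/n\rceil+1$ such points.

Let $\ell\to\infty$ be an integer with $\ell\le K^{1/4}$. The reference system has length $L=2\ell R/\varepsilon+\ell^2$ and consists of:

- each of the points $\pm o$, repeated $\ell$ times;
- each of $\pm\mathbf 1$, repeated $(1/\varepsilon-1)\ell R$ times;
- points $U^1,\dots,U^{\ell^2}$, once each.

Independently for each $i$, the sequence $(Z_iU_i^r)_r$ is uniform among the sign sequences with a prescribed sum. That sum is a feasible value nearest to $-a_0^2L\theta_i/(\varepsilon K)$, a number of order $\ell$.

The system has at most $(6/n+o(1))K$ distinct points. Let $\xi_i\in\mathbb R^{K+R}$ list the numbers $X_i^k$ and $\sqrt\eta\,o_i$. For $v\in[-1,1]^N$ define

$$Gv=\frac1N\sum_i\xi_iv_i,\qquad \mathcal H(v)=-\frac12\|Gv\|^2-\frac1N\sum_i\theta_iZ_iv_i.$$

The function $\mathcal H$ is concave.

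**Lemma 3.** W.h.p., up to an additive constant,

$$\mathcal E(V)=\frac{a_0^2}{16}\mathcal H(V)+\Lambda\bar V^2+o(1),\qquad \Lambda\sim\frac{a_0\varepsilon K}{32}.\tag{4}$$

## V. Spurious Depth of the Network

It remains to exclude all wells of $\mathcal H$ other than the patterns, including small ones close to a pattern. For these we need an overshoot estimate.

**Lemma 4.** Let $S=\sum_jY_j$ be a finite sum of independent centered variables with $\|Y_j\|_\infty\le A\|Y_j\|_2$, and let $\nu^2=\mathbb ES^2$. With constants $c,C>0$ depending only on $A$:

1) $P(S\ge c\nu)\ge c$;

2) $\mathbb E(S-a)_+^3\le C(\nu+a_-)^3P(S>a)$ for every real $a$, where $a_-=\max(-a,0)$.

Call $V$ *balanced* if $|\bar V|\le1/N$. A *chain* is a finite sequence of states with $|\bar V|=o(1)$ in which consecutive states are at distance $o(1)$.

**Lemma 5.** If $M$ is large and then $\varepsilon$ is small, there is $\rho>0$ such that w.h.p.:

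1) $\mathcal H(V)-\mathcal H(X^k)\ge\kappa_0\,d(V,X^k)-o(1)$ whenever $d(V,X^k)\le2\rho$;

2) every balanced state $V$ starts a chain that ends at a pattern and along which $\mathcal H\le\mathcal H(V)+o(1)$.

These lemmas give the main result.

**Theorem 2.** For every $\delta>0$ there are $\rho,b>0$ such that, w.h.p., some reference system with at most $\delta K$ distinct points has the following properties.

1) Every pattern $X^k$ is $(\rho,b)$-stored. Moreover, every state within $2\rho$ of $X^k$ whose energy is at most $\mathcal E(X^k)$ lies within $o(1)$ of $X^k$.

2) $\Gamma=o(1)$.

3) If in addition $K/\log N\to\infty$ and $K^2\log N=o(N)$, every pattern is itself a strict local minimum.

Together with Theorem 1, this answers the question.

**Corollary 1.** Let $Q=Q(N)$. The following are equivalent.

1) For some $\rho,b>0$, w.h.p. there is a system with at most $Q$ distinct points that $(\rho,b)$-stores all the patterns and has $\Gamma=o(1)$.

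2) $\liminf Q/K>0$.

The threshold has the same order if repetitions are counted. Lists of length $o(K)$ fail by Theorem 1. Our list has length $O(\ell K)$, where $\ell$ may grow arbitrarily slowly.

In our construction $Z$ has lower energy than the other patterns. Some such inequality is necessary, whatever the number of reference points.

**Theorem 3.** Suppose also that $K/\log N\to\infty$, and fix $\rho,b$. W.h.p., every reference system that $(\rho,b)$-stores all the patterns satisfies

$$\Gamma\ge b-\Big(\frac1K\sum_k\mathcal E(X^k)-\min_k\mathcal E(X^k)\Big)-o(1).$$

## VI. Conclusions and Future Work

For $K\to\infty$ and $K=o(N/\log N)$, removing the macroscopic spurious wells of the memory in [8] takes a number of adapted reference points proportional to $K$, and any positive proportion suffices. With fewer, the opposite patterns remain, whatever fixed reference points are added.

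The constants $\rho$ and $b$ in Theorem 2 are small and have not been optimized. The following questions remain open:

1) Can the local minima of vanishing depth also be removed while the patterns keep macroscopic barriers?
2) How does the best barrier $b$ depend on $Q/K$?
3) Does the same threshold hold when $K$ is proportional to $N$?

## Appendix

**Proof of Lemma 1.**

For signs $o_i,o_j,v_i,v_j$, the two cases $o_i=\pm o_j$ give

$$4f(v_i-o_i,v_j-o_j)=(1+3o_io_j)v_iv_j+(o_i-o_j)(v_i-v_j)-(1-o_io_j).$$

Summing over reference points and patterns gives $w_{ij}=L\hat w_{ij}/4$ and (1). The diagonal terms are constant. The $O(N)$ terms that involve an appended component are each at most $KL^2$ in absolute value. ∎

**Proof of Lemma 2.**

Condition on $\mathcal O_0$, and let $\circ$ denote the componentwise product. By (1), up to a constant and $o(1)$,

$$\mathcal E(V)=\mathcal R(V)-\sum_lq(X^l\circ V),\qquad q(y)=\frac1{32N^2}\sum_{i,j}a_{ij}^2y_iy_j.$$

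The pair $(q,\mathcal R)$ is determined by the adapted points, the frequencies of these points and of $\mathcal O_0$, the vector $\sigma$, and one linear term $\langle\vartheta',V\rangle$ with $|\vartheta'_i|=O(K^2)$.

Round the frequencies to a probability vector with entries in $K^{-3}\mathbb Z$, and round $\vartheta'$ to $K^{-1}\mathbb Z^N$. This changes the energy by $o(1)$. We may therefore assume that $(q,\mathcal R)$ belongs to a deterministic family of size

$$\exp O(NQ+N\log K)=e^{o(NK)}.$$

The matrix $(a_{ij}^2)$ is positive semidefinite by Schur's product theorem, with diagonal entries $16$. Hence $q$ is even, nonnegative and 2-Lipschitz for $d$. Since $\|H\|\le2N$ w.h.p. [10], all states satisfy

$$\sum_lq(X^l\circ V)\le\frac{\|H\|}{2N}\le1.\tag{5}$$

Fix $(q,\mathcal R)$ in the family and a set $T$ of indices, and condition on the patterns outside $T$. Let $e^T(Y;r,s)$ be the minimum, over $|d(V,Y)-r|\le s$, of

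$$\mathcal R(V)-\sum_{l\notin T}q(X^l\circ V)-q(Y\circ V).$$

If $d(Y,Y')\le\zeta$, then $e^T(Y';r,s+\zeta)\le e^T(Y;r,s)+2\zeta$.

Let $\hat e$ be a median of $e^T(Y;r,\zeta)$ for uniform $Y$. For large $N$, the $\zeta$-neighborhood of a subset of the cube of measure at least $1/2$ has measure at least $1-e^{-\zeta^2N}$ [10]. So, except with probability $4e^{-\zeta^2N}$,

$$e^T(\pm Y;r,2\zeta)-2\zeta\le\hat e\le e^T(\pm Y;r,0)+2\zeta\tag{6}$$

for all choices of signs.

Call $k\in T$ exceptional if $Y=X^k$ violates (6). These events are conditionally independent. Put $g=\lceil4/\zeta^2\rceil$. The probability of at least $\zeta K/(2g)$ exceptional indices is at most

$$2^K\big(4e^{-\zeta^2N}\big)^{\zeta K/(2g)}=e^{-\Omega(NK)}.$$

By a union bound, w.h.p. this occurs for no $T$ and no member of the family.

Now take any admissible system. For each $Y=\pm X^k$, choose a state $W$ attaining $e(Y;r,0)$. Assign the indices independently and uniformly to $g$ groups, and let $T$ be the group of $k$. By (5) and Markov's inequality,

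$$\sum_{l\in T\setminus\{k\}}q(X^l\circ W)\le\zeta$$

fails with probability at most $\zeta/4$. So for some partition it holds, for both signs, for all but $\zeta K/2$ indices. At most $\zeta K/2$ further indices are exceptional in their group. For every remaining index, $q\ge0$ and (6) give

$$e(-Y;r,2\zeta)\le e^T(-Y;r,2\zeta)+o(1)\le e^T(Y;r,0)+4\zeta+o(1)\le\mathcal E(W)+5\zeta+o(1).$$

This proves (3). ∎

**Proof of Lemma 3.**

Let $1-\varepsilon'$ be the frequency of the points $\pm\mathbf 1$ in the second item of the list, and put $a'=4-3\varepsilon'$. Then $\varepsilon'\to\varepsilon$ and $\chi_{ij}=1-\varepsilon'+\delta_{ij}$, where

$$K\delta_{ij}=\frac{2K\ell}L\sum_oo_io_j+\frac KL\sum_rU_i^rU_j^r,\qquad\frac{2K\ell}L\to\frac{n\varepsilon}3.$$

Also $K\varepsilon m_i=-a_0^2\theta_iZ_i+O(1/\ell)$. Expanding (2),

$$\begin{aligned}a_{ij}\hat w_{ij}={}&a'^2H_{ij}+(4-6\varepsilon')K\delta_{ij}-Ka'\varepsilon'+\delta_{ij}(6a'H_{ij}+3K\delta_{ij})\\&+9\delta_{ij}^2H_{ij}+a_{ij}(m_i-m_j)(\sigma_i-\sigma_j).\end{aligned}\tag{7}$$

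For $i\ne j$, the variables $H_{ij}$, $K\delta_{ij}$ and $\sigma_i$ are $O(\sqrt K)$ in every fixed moment norm. So the last two terms of (7) have expected absolute value $O(K^{-1/2})$. By Markov's inequality, their contribution to (1) is uniformly $o(1)$ w.h.p.

For the same reason, $\hat w_{ij}$ can be replaced by $-K\varepsilon'$ in the linear part of (1). Since $K\bar m=o(1)$ w.h.p., that part equals

$$\frac{K\varepsilon'}{16}\big(\langle m,V\rangle-\bar m\bar V\big)+o(1)=-\frac{a_0^2}{16N}\sum_i\theta_iZ_iV_i+o(1).$$

The $\ell^2\times\ell^2$ matrix $(\langle U^r,U^{r'}\rangle)$ has expected off-diagonal entries $O(\ell^{-2})$. Its fluctuation has Frobenius norm $O(\ell^2/\sqrt N)=o(1)$ in probability. Hence $\sum_r\langle U^r,V\rangle^2=O(1)$, and the points $U^r$ contribute $O(K/L)=o(1)$ through the second term of (7).

By the choice of $\eta$, the first two terms of (7) therefore give $-\frac{a_0^2}{32}\|GV\|^2+o(1)$, up to a constant. Here $\|GV\|$ is bounded by (U1) below. The third term gives $\frac{Ka'\varepsilon'}{32}\bar V^2$.

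For the fourth term, write

$$K\delta_{ij}=Z_iZ_j\Big(\sum_B\phi_B+O(\ell)\Big),\qquad 6a'H_{ij}+3K\delta_{ij}=Z_iZ_j\Big(\sum_B\phi'_B+O(\ell)\Big).$$

Here $\phi_B$ and $\phi'_B$ are bounded symmetric functions of the block-$B$ variables $(y,e)$ of neurons $i$ and $j$, centered in each argument. Up to an error of expected size $o(1)$, the fourth term is

$$\frac1K\sum_B\phi_B\phi'_B+\Xi_{ij},\qquad\Xi_{ij}=\frac1K\sum_{B\ne B'}\phi_B\phi'_{B'}.$$

The first sum is a bounded constant plus an error of expected size $O(K^{-1/2})$. It only changes $\Lambda$ by $O(1)$.

Set $\Xi_{ii}=0$. We have $\mathbb E\Xi_{ij}^4=O(1)$. For four distinct neurons, a monomial of $\Xi_{12}\Xi_{23}\Xi_{34}\Xi_{41}$ has mean zero unless the same pair $\{B,B'\}$ occurs on all four edges. Thus

$$\mathbb E\operatorname{tr}\Xi^4=O(N^4/K^2+N^3).$$

So $\|\Xi\|=o(N)$ w.h.p., and $\Xi$ contributes $o(1)$ to (1). ∎

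**Proof of Lemma 4.**

We have $\mathbb ES^4\le C\nu^4$, so $\mathbb ES_+=\frac12\mathbb E|S|\ge c\nu$. The Paley–Zygmund inequality for $S_+$ gives 1).

For $a<0$, part 2) follows from $P(S>a)\ge c$ and the moment bound. For $a\ge0$ we use a first-passage argument, as in the Hoffmann-Jørgensen inequality. Let $p$ be the probability that some partial sum exceeds $a$. At the first such time the overshoot is at most $A\nu$. The remaining sum is independent of the past, has third absolute moment at most $C\nu^3$, and is nonnegative with probability at least $c$. Hence $\mathbb E(S-a)_+^3\le C\nu^3p$ and $P(S>a)\ge cp$. ∎

**Proof of Lemma 5.**

The constants $c,C,C_1$ depend only on $n$. Variables without a neuron index belong to a fresh independent neuron, to which $P$ and $\mathbb E$ refer. Put $h(w)=\xi\cdot w+\theta Z$, and define $h_i(w)$ likewise.

*Uniform estimates.* The vectors $\xi_i$ are independent and identically distributed, of dimension $o(N)$, and subgaussian with a constant depending only on $n$. Covariance estimation and the Vapnik–Chervonenkis law of large numbers [10] give, w.h.p.:

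- (U1) $\|N^{-1}\sum_i\xi_i\xi_i^T-\mathbb E\xi\xi^T\|=o(1)$.
- (U2) Every event defined by a bounded number of linear inequalities in $(\xi,\theta Z)$ has empirical frequency within $o(1)$ of its probability.

These control the distribution functions and second moments of linear forms. They therefore imply:

- (U3) Empirical means of 1-Lipschitz functions of $\xi\cdot w$, or of $h(w)$, are within $o(1)$ of their expectations, uniformly for bounded $w$.

By (U1), $\|GV\|\le C$, distinct patterns have overlap $o(1)$, and

$$|\mathcal H(V)-\mathcal H(V')|\le C\sqrt{d(V,V')}.\tag{8}$$

If $d(V,V')=\tau>0$ and $a$ is a unit vector, (U3) gives

$$|a\cdot G(V-V')|\le2\tau^{3/4}+2\,\mathbb E(|\xi\cdot a|-\tau^{-1/4})_++o(1).$$

Using the fourth moment of $\xi\cdot a$, we obtain

$$\|G(V-V')\|^2\le C\tau^{3/2}+o(1).\tag{9}$$

*Margins.* For $x=sX^k$ with $s=\pm1$, let $w^0=\mathbb E[x\xi]$ and $\kappa=x\,h(w^0)$. By (U1), $Gx=w^0+o(1)$. If $B$ is the block of $k$,

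$$\kappa=1+\eta\gamma y^kg^B+s\theta y^k\quad(k\ne K),\qquad\kappa=1+\tfrac12\eta e^0+s\theta\quad(k=K).$$

Call a neuron *weak* if $xZ=-1$. For small $\eta$:

- (a) If $x$ is a pattern, then $\kappa\ge1$ at neurons that are not weak. At weak neurons, $\kappa=\lambda$ if $g^B=1$, and $\kappa=\lambda+4\eta\gamma$ otherwise.
- (b) If $x$ is the opposite of a pattern, then $\kappa\le-\eta\gamma$ at weak neurons with $g^B=-3$ (with $e^0=-1$ if $k=K$).

If $x$ is a pattern and $\tau=d(V,x)$, then (a) and (9) give

$$\mathcal H(V)-\mathcal H(x)=-\langle h(Gx),V-x\rangle-\tfrac12\|G(V-x)\|^2\ge2\kappa_0\tau-C\tau^{3/2}-o(1).$$

This proves part 1) for small $\rho$.

*Two ways to build chains.* Call $V$ a *response* to $w$ if $V_ih_i(w)\ge0$ for all $i$. The variable $h(w)$ is symmetric and, given $\xi$, has density at most $1/\Delta$. By (U2), responses satisfy $\bar V=o(1)$, and responses to vectors at distance $o(1)$ are at distance $o(1)$. So a bounded continuous curve of vectors $w$ yields a chain of responses.

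Put $\Psi(w)=\frac12\|w\|^2-\mathbb E|h(w)|$. We have

$$\mathcal H(V)=\min_w\big[\tfrac12\|w\|^2-\langle h(w),V\rangle\big],$$

with the minimum at $w=GV$. By (U3), a response to a bounded $w$ satisfies

$$\mathcal H(V)\le\Psi(w)+o(1),\tag{10}$$

with equality up to $o(1)$ if $w=GV$.

A segment between two states with $\bar V=o(1)$ also yields a chain. Take about $(N/K)^{1/4}$ equally spaced points $v$ on it. Round them to $V_i=\operatorname{sgn}(v_i-r_i)$, using the same independent uniform $r_i\in[-1,1]$ for all points. The errors in $Gv$, in $\bar v$ and in the linear part of $\mathcal H$ have mean square $O(K/N)$. By Chebyshev's inequality, some rounding is a chain on which $\mathcal H$ is within $o(1)$ of its values on the segment.

*Step 1: descent to a fixed point.* If $V$ is not a response to $GV$, replace it by a response $V'$. The slope of $\mathcal H$ at $V$ towards $V'$ is $-\langle h(GV),V'-V\rangle<0$. By concavity, $\mathcal H$ decreases along the whole segment. This procedure terminates, so we may assume that $V$ is a response to $GV$.

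*Step 2: far from all the points $\pm X^k$, the segment to $Z$ descends.* Let $V$ be any state at which the slope towards $Z$ is nonnegative. Put $\mu_k=\langle X^k,V\rangle$ and $Y=\sum_k\mu_kX^k$. The vector $h(GV)-Y-Z$ has empirical mean square at most $C\eta^2$, and

$$\langle Y+Z,Z-V\rangle=1-\|\mu\|^2+o(1).$$

Hence $1-C\eta\le\|\mu\|^2\le1+o(1)$.

We now argue as in the Friedgut–Kalai–Naor theorem [11]. By (U3), $\mathbb E|Y|\ge\langle Y,V\rangle-o(1)=\|\mu\|^2-o(1)$. Thus $\mathbb E(|Y|-1)^2\le C\eta$, and so $\mathbb E|Y^2-1|\le C\sqrt\eta$. A polynomial $\phi$ of degree two in independent signs satisfies $\|\phi\|_2\le e^2\|\phi\|_1$ [12]. Therefore

$$2\|\mu\|^2\big(\|\mu\|^2-\max_k\mu_k^2\big)\le\operatorname{Var}(Y^2)\le C\eta.$$

So $V$ is within $C_1\eta$ of some $\pm X^k$. From any state farther than that from all these points, the slope is negative and the whole segment to $Z$ descends.

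*Step 3: local coordinates.* The fixed point $V$ has nonnegative slope towards $Z$. So $\tau=d(V,x)\le C_1\eta$ for some $x=\pm X^k$. Put

$$p=G(V-x),\qquad u=-x\,\xi\cdot p,\qquad\pi(t)=P(tu>\kappa).$$

Then $x\,h(w^0+tp)=\kappa-tu$. By (U2), responses to $w^0+tp$ are at distance $\pi(t)+o(1)$ from $x$. In particular $\pi(1)=\tau+o(1)$.

Let $\omega$ consist of $e^0$ and, if $k\ne K$, of the variables $(y,e)$ of the block of $k$. Each value of $\omega$ has probability at least $c$. Given $\omega$, the margin $\kappa$ is uniform on an interval $[\kappa_\omega,\kappa_\omega+\Delta]$ and independent of $u$. Moreover

$$u=\beta_\omega+S,$$

where $\beta_\omega$ is a constant and $S$ is a sum of independent centered terms, one for each other block. The variance $\nu^2$ of $S$ does not depend on $\omega$. Each term is a function of a variable whose values have probability at least $c$, so Lemma 4 applies with $A=C$.

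Let $\tau'N$ be the number of weak neurons at which $V\ne x$. For a weak $\omega$, the contributions to $\beta_\omega$ are as follows.

- The coordinates of $X^k$ and $Z$ give $2\tau+2(2\tau'-\tau)=4\tau'$ if $k\ne K$. If $k=K$, they are a single coordinate, which gives $2\tau'$.
- Each of the at most four reference coordinates gives at least $-2\eta\tau$.
- The other signs $y^l$ of the block can be chosen to give nonnegative contributions.

So, if weak neurons exist, for either prescribed value of $g^B$ (of $e^0$ if $k=K$) there is a weak $\omega^*$ with

$$\beta_{\omega^*}\ge2\tau'-8\eta\tau.\tag{11}$$

*Step 4: $x$ is not an opposite.* Suppose it is, and choose $\omega^*$ as in (b). For small $\eta$, (11) gives $\beta_{\omega^*}>-\eta\gamma\ge\kappa$. Since $S\ge0$ with conditional probability at least $c$, we get $\pi(1)\ge c$. This contradicts $\pi(1)\le C_1\eta+o(1)$.

*Step 5: leaving the neighborhood of a pattern.* Now $x$ is a pattern. By (a), (U2) and (9),

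$$\tau-\tau'\le P(u\ge1)+o(1)\le C\|p\|^2+o(1)\le\tau/4+o(1).$$

If $\tau'<\tau/2$ or $\tau=0$, then $\tau=o(1)$, and we end the chain at $x$. Otherwise $k\ne K$, and (11) with $g^B=1$ gives an $\omega^*$ with $\beta_{\omega^*}>0$ and $\kappa_{\omega^*}=\kappa_0$.

The function $\pi$ is continuous and nondecreasing. It satisfies $\pi(0)=0$ and $\pi(1)<\sqrt\eta$, and its limit is $P(u>0)\ge c$. Choose $t_1>1$ with $\pi(t_1)=\sqrt\eta$. For every $\omega$ and $t\le t_1$,

$$t\beta_\omega+ct\nu\le\kappa_\omega+\kappa_0.$$

Indeed, otherwise Lemma 4 and $P(\kappa\le\kappa_\omega+\kappa_0\mid\omega)=1/M$ would give $\pi(t)\ge c/M>\sqrt\eta$.

Taking $\omega=\omega^*$ gives $t\nu\le C\kappa_0$. For every $\omega$ we also get $\kappa_\omega-t\beta_\omega\ge-\kappa_0$. Put $I=(tu-\kappa_\omega)_+$ and $P_\omega=P(I>0\mid\omega)$. Lemma 4 gives

$$\mathbb E[I^3\mid\omega]\le C\kappa_0^3P_\omega.\tag{12}$$

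Let $\varphi(t)=\mathbb E(tu-\kappa)_+$. Integrating out $\kappa$ shows that $\varphi'$ is Lipschitz and that, for almost every $t$,

$$t^2\varphi''-t\varphi'=\mathbb E\Big[\frac{\kappa_\omega}\Delta\,tu\,\mathbf 1_{\{0<I<\Delta\}}-tu\,\mathbf 1_{\{I\ge\Delta\}}\Big].$$

On $\{I\ge\Delta\}$ we have $tu\le(\kappa_\omega+\Delta)I^3/\Delta^3$. Recall that $\kappa_\omega\ge\kappa_0=\Delta/M$. By (12), the conditional expectation given $\omega$ is at least

$$\kappa_\omega P_\omega\Big(\frac{1-CM^{-3}}M-\frac{C(M+1)}{M^3}\Big),$$

which is nonnegative for large $M$. Hence $\varphi'(t)/t$ is nondecreasing on $(0,t_1]$.

Put $\psi(t)=\Psi(w^0+tp)$. Since $\mathbb Eu=-w^0\cdot p$ and $|\kappa-tu|=\kappa-tu+2(tu-\kappa)_+$,

$$\psi(t)=\psi(0)+\tfrac12t^2\|p\|^2-2\varphi(t).$$

So $\psi'(t)/t$ is nonincreasing on $(0,t_1]$. By (10), $\psi(1)=\mathcal H(V)+o(1)$. There are two cases.

- If $\psi'(1)\ge0$, then $\psi\le\psi(1)$ on $[0,1]$. As $t$ decreases to $0$, the responses form a chain from $V$ to $x$.
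- If $\psi'(1)<0$, then $\psi\le\psi(1)$ on $[1,t_1]$. The curve stays bounded, because $\Psi(w)\ge\frac12\|w\|^2-C\|w\|-2$. The responses lead to a state at distance $\sqrt\eta+o(1)$ from $x$. That state is farther than $C_1\eta$ from every $\pm X^l$, so by Step 2 the segment from it to $Z$ descends.

In both cases (10) gives $\mathcal H\le\mathcal H(V)+o(1)$ along the chain. ∎

**Proof of Theorem 2.**

Use the system of Sec. IV with $n>6/\delta$. W.h.p. $\Lambda(\bar X^k)^2=O(K\log K/N)=o(1)$ for all $k$. So (4) and Lemma 5 give part 1), with $b=\kappa_0\rho/2$.

For part 2), start from any state and flip components of the majority sign until it is balanced. When $|\bar V|$ has decreased by $s$, (4) and (8) bound the increase of energy by

$$C\sqrt s-\Lambda s^2+o(1).$$

This is at most $o(1)$, since $\Lambda\to\infty$.

Next take the chain of Lemma 5 and replace each of its states by a nearest balanced state. Join consecutive states by shortest paths that flip positive and negative components alternately. Along these paths $\bar V=O(1/N)$, and by (8) the value of $\mathcal H$ stays within $o(1)$ of its values on the chain. A last shortest path reaches the pattern $X^k$ with $|\bar V|\le|\bar X^k|$. By (4), the energy never rises more than $o(1)$ above its initial value.

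For part 3), let $x=X^k$. Flipping neuron $i$ changes $\mathcal E$ by

$$\frac{x_i}{8N^2}\sum_{j\ne i}\hat w_{ij}(a_{ij}x_j+m_i-m_j)+O(K/N^2).$$

Given the variables of neuron $i$, the summands are independent and $O(K)$. Since $K^2\log N=o(N)$, Hoeffding's inequality shows that their average is within $o(1)$ of its conditional mean, for all $i$ and $k$. Since $K/\log N\to\infty$, also $\max_i|\sigma_i|=o(K)$ w.h.p.

To compute the mean, multiply (7) by $x_j$. The third and fourth terms then have mean zero, by the symmetry $Z_j\to-Z_j$ with $y$, $e$, $\lambda$ and $Z_jU_j^r$ fixed. The last two terms have mean $o(1)$. The first two give $a_0^2\,\xi_i\cdot w^0+o(1)$, the points $U^r$ contributing $O(1/\ell)$. Finally, $\hat w_{ij}(m_i-m_j)$ has mean $a_0^2\theta_iZ_i+o(1)$.

The change of energy is therefore $(a_0^2x_ih_i(w^0)+o(1))/(8N)$. It is positive by (a). ∎

**Proof of Theorem 3.**

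Extend (1) multilinearly to $[-1,1]^N$. Its quadratic part is $-v^TJv/(32N^2)$, where $J$ has zero diagonal and, for $i\ne j$,

$$J_{ij}=a_{ij}^2H_{ij}+a_{ij}(m_i-m_j)(\sigma_i-\sigma_j)+K(3\chi_{ij}^2-2\chi_{ij}-1).$$

The matrices $(a_{ij}^2H_{ij})$, $(a_{ij})$, $(\chi_{ij}^2)$ and $(\chi_{ij})$ are positive semidefinite, so their nuclear norms equal their traces. The middle term is a sum of four matrices $D_1(a_{ij})D_2$, with $D_1,D_2$ diagonal and $\|D_1\|\|D_2\|\le K$. Removing the diagonal changes the nuclear norm by $O(KN)$. Hence $J$ has nuclear norm $O(KN)$, for every reference system.

Let $z=\sigma/K$. W.h.p. $\|z\|_\infty=o(1)$, and the empirical covariance matrix $\Sigma$ of the patterns has norm $O(N/K)$. Put $t=1-2\|z\|_\infty$, and reflect the patterns through their centroid:

$$v^k=z-t(X^k-z)\in[-1,1]^N.$$

The linear terms cancel on averaging, so

$$\frac1K\sum_k\big(\mathcal E(v^k)-\mathcal E(X^k)\big)=\frac{1-t^2}{32N^2}\operatorname{tr}(J\Sigma)=o(1).$$

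Thus some $v^k$ has energy at most the mean energy of the patterns plus $o(1)$.

Draw a state with independent components and mean $v^k$. Its expected energy is $\mathcal E(v^k)$, and it lies within $1/8$ of $-X^k$ with probability $1-e^{-\Omega(N)}$. Since (1) is $O(K)$ everywhere, some state $V$ in that ball has $\mathcal E(V)\le\mathcal E(v^k)+o(1)$.

This state is farther than $2\rho$ from every pattern. A path from it to a pattern $X^l$ must therefore reach energy $\mathcal E(X^l)+b\ge\min_j\mathcal E(X^j)+b$. This gives the stated bound on $\Gamma$. ∎
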